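\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bT}{\mathbb T}
\newcommand{\E}{\boldsymbol E}
\newcommand{\PP}{\boldsymbol P}
\newcommand{\V}{\boldsymbol V}
\newcommand{\W}{\boldsymbol W}
\newcommand{\ve}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Ellipsoidal Newton bodies]{Ellipsoidal Newton bodies give the fewest critical points in low and in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K\subset\bR^n$ be an origin-symmetric convex body. As $\nu\to\infty$, the expected number of critical points of a Gaussian trigonometric polynomial with frequencies in $\nu K$, divided by the number of frequencies, tends to a linear invariant $z(K)$. We prove that ellipsoids are the only minimizers of $z$ when $n\le3$ and when $n$ is sufficiently large. For $n\ge n(\ve)$ we prove the stronger inequality $z(K)/z(B)\ge(L_K/L_B)^{(1-\ve)n}$, where $L_K$ is the isotropic constant and $B$ is the ball. In the finitely many remaining dimensions we show only that the ellipsoid is optimal up to an absolute constant factor.
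\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

Let $K\subset\bR^n$ be a convex body symmetric about the origin. Denote by $\V_\nu(K)$ the space of real trigonometric polynomials on $\bT^n=\bR^n/(2\pi\bZ)^n$ with frequencies in $\nu K\cap\bZ^n$. We call $K$ the \emph{Newton body} of this family. The $L^2$-metric determines a standard Gaussian measure on $\V_\nu(K)$, and we write $\mu_\nu(K)$ for the expected number of critical points of a polynomial sampled from it. The limit
\begin{equation*}
z(K):=\lim_{\nu\to\infty}\frac{\mu_\nu(K)}{\dim\V_\nu(K)}
\tag{$\boldsymbol z$}
\end{equation*}
exists and is unchanged by invertible linear transformations of $K$.

Nicolaescu \cite[\S3]{N1} studied random trigonometric polynomials with a prescribed Newton polyhedron, and he expressed this limit as a matrix integral when $K$ is a cube. When $K$ is the unit ball $B$, the spaces $\V_\nu(K)$ are the spectral subspaces of the Laplacian. Thus $z(B)$ is the constant which, by \cite{N2}, governs random sums of eigenfunctions on every closed $n$-manifold. For $n=1,2,3$ it equals
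\[
\sqrt{\frac35},\qquad\frac4{3\sqrt3},\qquad\frac{29}{7\sqrt{21}}.
\]

Every Newton body defines an approximation regime in the sense of \cite{N1}. The complexities introduced there do not distinguish between these regimes, since they all equal $1$. The constant $z(K)$ does, and this prompts our question: \emph{which Newton body produces the fewest critical points?}

In Theorems \ref{th: low} and \ref{th: high} we show that there is an integer $n_0$ such that, if $n\le3$ or $n\ge n_0$, then
\begin{equation*}
z(K)\ge z(B),\quad\mbox{with equality if and only if $K$ is an ellipsoid.}
\tag{$\boldsymbol A$}\label{tag: A}
\end{equation*}
In high dimensions we also estimate the excess. Let $\Sigma_K$ be the covariance matrix of the uniform distribution on $K$, and let $L_K=(\det\Sigma_K)^{1/2n}|K|^{-1/n}$ be the isotropic constant. For every $\ve\in(0,1)$ and all $n\ge n(\ve)$ we have
\begin{equation*}
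\frac{z(K)}{z(B)}\ge\Bigl(\frac{L_K}{L_B}\Bigr)^{(1-\ve)n}.
\tag{$\boldsymbol B$}\label{tag: B}
\end{equation*}
The cube shows that $1-\ve$ cannot be replaced by $1+\ve$; see Remark \ref{rem: cube}. We have not computed $n_0$, and \emph{we do not prove} \eqref{tag: A} \emph{for} $4\le n<n_0$. In these dimensions we obtain only $z(K)\ge c\,z(B)$ with an absolute constant $c>0$.

The analogous question for the common zeros of $n$ \emph{independent} trigonometric polynomials is much simpler. Their expected number is proportional to the volume of an inertia ellipsoid (see Kazarnovskii \cite{Kaz}), so the question reduces to the classical inequality $L_K\ge L_B$. Critical points involve instead the mean of $|\det H|$, where $H$ is a Gaussian symmetric matrix whose covariances are the fourth moments of $K$. This mean is well understood when $H$ is rotation invariant, \cite{CS,Fy,KMI}. For $n=2$ it is given in general by the elliptic integral of Longuet-Higgins \cite{LH}, from which the planar case of \eqref{tag: A} can also be deduced; see \cite{CYC} for recent work on surfaces. We know of no earlier extremal result of the type \eqref{tag: A}.

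Here is the strategy. We put $K$ in a suitable linear position and measure its distance to a ball by an entropy-like number $D\ge0$. The ratio $z(K)/z(B)$ then splits into a geometric factor, which is at least $e^D$, and a ratio of two matrix integrals. We have to show that the second factor loses less than the first one gains. For $n=2,3$ we do this by averaging the determinant over rotations.

For large $n$, the matrix ratio is easily seen to be at least a negative power of $n$, so only bodies with $D\le(\log n)^2$ matter. For these, convexity forces the covariance of $H$ to be within a polylogarithmic Hilbert--Schmidt distance of the invariant one. Such a perturbation may change the law of $H$ a great deal, but it hardly changes the law of its spectrum. We prove this with the second moment method for rotation-averaged likelihood ratios, which we borrow from the study of spiked matrices, \cite{MRZ}.

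\section*{Notations}

\begin{enumerate}
\item The letters $c,C$ denote positive absolute constants whose values may change. Integrals written without a measure are taken against the uniform probability measure $\sigma$ on $S^{n-1}$.

\item Symmetric $n\times n$ matrices carry the inner product $\lan A,A'\ran=\tr AA'$. We denote by $\W$ the subspace of traceless matrices, by $N=\frac12(n-1)(n+2)$ its dimension, and by $\gamma$ its standard Gaussian measure. The norm of a vector is $|\cdot|$. The Hilbert--Schmidt norm of a tensor, or of an operator on $\W$, is $\|\cdot\|$.

\item The group $SO(n)$ acts on $\W$ by $R\cdot A=RAR^{-1}$. We write $S^R$ for the conjugate of an operator $S$ on $\W$ by this action, and $\E_R$ for the Haar average. Since $\W$ is irreducible and nontrivial for $n\ge2$, we have, for symmetric $S$,
\begin{equation*}
\E_R\,R\cdot A=0,\qquad \E_R\,S^R=\frac{\tr S}{N}.
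\tag{$\boldsymbol S$}\label{tag: S}
\end{equation*}
\end{enumerate}

\section{A normal form for the Newton body}\label{s: normal}

For $n=1$ every Newton body is an ellipsoid, so from now on $n\ge2$. Let $X$ be uniformly distributed in $K$. Denote by $H_K$ the centered Gaussian symmetric matrix with
\[
\E\,(H_K)_{ij}(H_K)_{kl}=\E\,X_iX_jX_kX_l.
\]

\begin{proposition}
The limit $z(K)$ exists, it is $GL(n)$-invariant, and
\begin{equation}
z(K)=(2\pi)^{n/2}\,\frac{\E|\det H_K|}{|K|\,(\det\Sigma_K)^{1/2}}.
\label{eq: z}
\end{equation}
\end{proposition}

\begin{proof}
Let $X_\nu$ be uniformly distributed in $\nu K\cap\bZ^n$. Up to a constant factor, our random polynomial has covariance kernel $\E\cos\lan X_\nu,x-y\ran$. Its gradient has covariance $\Sigma_\nu=\E X_\nu^{\otimes2}$, which is invertible for large $\nu$. Its Hessian $H_\nu$ has covariance $\E X_\nu^{\otimes4}$ and is independent of the gradient at the same point. The Kac--Rice formula, \cite{AT,N1}, gives
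\[
\mu_\nu(K)=(2\pi)^{n/2}(\det\Sigma_\nu)^{-1/2}\,\E|\det H_\nu|.
\]
The moments of $X_\nu/\nu$ converge to those of $X$, and $\dim\V_\nu(K)\sim\nu^n|K|$. This proves \eqref{eq: z}. Replacing $K$ by $AK$ multiplies both the numerator and the denominator by $(\det A)^2$.
\end{proof}

We may therefore assume that $|K|=|B|$ and that the identity minimizes the proper function $A\mapsto\E|AX|^4$ on $SL(n)$. This is the position of Lewis \cite{Lew}, and we keep it throughout. Let $\varrho:S^{n-1}\to(0,\infty)$ be the radial function of $K$, so that $\int\varrho^n=1$. We set
\[
a:=\int\varrho^{n+2},\qquad b:=\int\varrho^{n+4},\qquad w:=\frac{\varrho^{n+4}}{b},\qquad D:=\frac n4\log b.
\]
By Jensen's inequality $D\ge0$, with equality only if $K=B$. If $q$ is homogeneous of degree $k$, then
\begin{equation}
\E\,q(X)=\frac n{n+k}\int\varrho^{n+k}q.
\label{eq: polar}
\end{equation}
The minimality condition implies that $\E|X|^2X^{\otimes2}$ is scalar, that is,
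\begin{equation}
\int w\,\theta^{\otimes2}=\frac1nI.
\label{eq: lewis}
\end{equation}

Let $H_w$ be the centered Gaussian symmetric matrix with
\[
\E\lan H_w,A\ran^2=n(n+2)\int w\,\lan A\theta,\theta\ran^2,
\]
and set $\Phi(w):=\E|\det H_w|$. For $w\equiv1$ this variance equals $(\tr A)^2+2\tr A^2$. By \eqref{eq: polar}, $H_K$ has the same law as $\bigl(\frac{b}{(n+2)(n+4)}\bigr)^{1/2}H_w$. Hence
\begin{equation}
\frac{z(K)}{z(B)}=\frac{b^{n/2}}{\delta}\cdot\frac{\Phi(w)}{\Phi(1)},\qquad
\delta:=\Bigl(\frac{\det\Sigma_K}{\det\Sigma_B}\Bigr)^{1/2}=\Bigl(\frac{L_K}{L_B}\Bigr)^n.
\label{eq: ratio}
\end{equation}
Since $\tr\Sigma_K=a\tr\Sigma_B$, the arithmetic-geometric mean inequality and the Cauchy--Schwarz inequality give
\begin{equation}
\delta\le a^{n/2}\le b^{n/4}=e^D.
\label{eq: delta}
\end{equation}
In particular, the first factor in \eqref{eq: ratio} is at least $e^D$.

To describe the second factor, consider the symmetric tensor
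\[
\tau:=\frac{n(n+2)}2\int(w-1)\,\theta^{\otimes4}.
\]
It is traceless by \eqref{eq: lewis}. It thus defines a symmetric operator $T$ on $\W$ by $(TA)_{ij}=\sum_{k,l}\tau_{ijkl}A_{kl}$, and
\[
\tr T=0,\qquad h:=\|T\|=\|\tau\|.
\]
The condition \eqref{eq: lewis} also shows that $\tr H_w$ is independent of the traceless part of $H_w$. We deduce the equality in law
\begin{equation}
H_w=tI+\sqrt2\,SG,\qquad S:=(1+T)^{1/2},
\label{eq: H}
\end{equation}
where $G\in\W$ has law $\gamma$, and $t$ is an independent centered normal variable with variance $\frac{n+2}n$.

\section{Dimensions two and three}

\begin{theorem}\label{th: low}
Let $n\in\{2,3\}$ and let $K\subset\bR^n$ be an origin-symmetric convex body. Then $z(K)\ge z(B)$, with equality if and only if $K$ is an ellipsoid.
\end{theorem}

\begin{proof}
In \eqref{eq: H} we may replace $G$ by $R\cdot G$. Averaging over $R$ we obtain
\begin{equation}
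\Phi(w)\ge\E\,\bigl|\E_R\det\bigl(tI+\sqrt2\,S(R\cdot G)\bigr)\bigr|.
\label{eq: jensen}
\end{equation}
Since $\tr S^2=N$, the identity \eqref{tag: S} gives $\E_R|S(R\cdot G)|^2=|G|^2$.

If $n=2$, then $\det(tI+A)=t^2-\frac12|A|^2$ for $A\in\W$. Thus $\Phi(w)\ge\Phi(1)$ and $z(K)\ge e^Dz(B)$, which settles this case.

Suppose now that $n=3$ and $K\ne B$. Then $\beta:=\int\sqrt w<1$. H\"older's inequality yields
\[
1=b^{3/7}\int w^{3/7}\le b^{3/7}\beta^{6/7},\qquad a=b^{5/7}\int w^{5/7}\le b^{5/7}\beta^{4/7}.
\]
Hence $b/a\ge\beta^{-8/7}$. In view of \eqref{eq: ratio} and \eqref{eq: delta}, it suffices to prove
\begin{equation}
\Phi(w)>\beta^{12/7}\,\Phi(1).
\label{eq: goal3}
\end{equation}

Choose an orthonormal basis $A_1,\dots,A_5$ of $\W$ with $SA_i=(1+f_i)A_i$. From $\tr S^2=5$ we get $\sum f_i=-\frac12|f|^2$. The functions $q_i=\sqrt{15/2}\,\lan A_i\theta,\theta\ran$ satisfy
\[
\int q_i^2=1,\qquad\int wq_i^2=(1+f_i)^2,\qquad\sum_iq_i^2=5.
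\]
The triangle inequality in $L^2(\sigma)$ gives $f_i^2\le\int(\sqrt w-1)^2q_i^2$. Therefore
\begin{equation}
|f|^2\le x:=10(1-\beta).
\label{eq: f}
\end{equation}

For $A\in\W$ we have $\det(tI+A)=t^3-\frac t2|A|^2+\frac13\tr A^3$. Every invariant cubic form on $\W$ is a multiple of $\tr A^3$, whose symmetric tensor is $d_{ijk}=\tr(A_iA_jA_k)$. Averaging a tensor over $R$ is the orthogonal projection onto the invariant tensors. Thus \eqref{eq: jensen} becomes
\begin{equation}
\Phi(w)\ge\Psi(\lambda):=\E\Bigl|t^3-t|G|^2+\frac{2\sqrt2}3\lambda\tr G^3\Bigr|,
\label{eq: Psi}
\end{equation}
where
\[
\lambda=\frac{\sum d_{ijk}^2(1+f_i)(1+f_j)(1+f_k)}{\sum d_{ijk}^2}.
\]
Note that $\Psi(1)=\Phi(1)$.

\begin{lemma}\label{lemma: lambda}
We have $1-\lambda\le\frac37|f|^2+\frac{2\sqrt5}{35}|f|^3$.
\end{lemma}

\begin{proof}
A traceless symmetric $3\times3$ matrix satisfies $\tr A^4=\frac12|A|^4$, so
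\begin{equation}
\sum_k\bigl(\tr A^2A_k\bigr)^2=\tr A^4-\frac13|A|^4=\frac16|A|^4.
\label{eq: cartan}
\end{equation}
Consequently, for each $i$ the symmetric matrix $(d_{ijk})_{j,k}$ has operator norm at most $6^{-1/2}$. In particular, $\sum_kd_{ijk}^2\le\frac16$. Comparing coefficients in \eqref{eq: cartan} we find
\begin{equation}
\sum_kd_{ijk}^2=\frac{1+2\delta_{ij}}{12}-\frac12\sum_kd_{iik}d_{jjk}.
\label{eq: pol}
\end{equation}
The matrix $\sum_jA_j^2$ is scalar, so $\sum_jd_{jjk}=0$. Summing \eqref{eq: pol} over $j$ gives $\sum_{j,k}d_{ijk}^2=\frac7{12}$, and the denominator of $\lambda$ is $\frac{35}{12}$.

This computation is valid in any orthonormal basis. Hence the contraction of $d$ with any unit vector has squared norm $\frac7{12}$. By duality, $\sum_k(\sum_if_id_{iik})^2\le\frac7{12}|f|^2$. We deduce that
\begin{gather*}
\sum d_{ijk}^2f_i=-\frac7{24}|f|^2,\qquad
\sum d_{ijk}^2f_if_j\ge\Bigl(\frac16-\frac7{24}\Bigr)|f|^2=-\frac18|f|^2,\\
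\Bigl|\sum d_{ijk}^2f_if_jf_k\Bigr|\le\sum d_{ijk}^2|f_i|f_j^2\le\frac{\sqrt5}6|f|^3.
\end{gather*}
The lemma follows by expanding the numerator of $\lambda$.
\end{proof}

In Appendix \ref{s: B} we show that, for every real $\lambda$,
\begin{equation}
\frac{\Psi(\lambda)}{\Psi(1)}\ge\max\Bigl\{0.86,\;1-\frac{76}{261}(1-\lambda)\Bigr\}.
\label{eq: Psibound}
\end{equation}
If $x\ge0.9$, then $\beta^{12/7}\le0.91^{12/7}<0.851$, and \eqref{eq: goal3} follows. If $0<x<0.9$, then Lemma \ref{lemma: lambda} and \eqref{eq: f} give $1-\lambda\le0.55x$, so that
\[
\Phi(w)/\Phi(1)\ge1-0.161x.
\]
On the other hand, the convex function $(1-x/10)^{12/7}$ lies below its chord over $[0,0.9]$, and thus $\beta^{12/7}\le1-0.165x$. This proves \eqref{eq: goal3}.
\end{proof}

\begin{remark}
Theorem \ref{th: low} implies that the constant of the square exceeds $\frac4{3\sqrt3}\approx0.7698$, whereas \cite[Cor. 3.4]{N1} reports the value $0.4717$. That value is a numerical slip. The formula in \cite[Thm. 3.2]{N1} agrees with \eqref{eq: z}, but the reported number is obtained by applying its factor $\pi/6$ twice.\qed
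\end{remark}

\section{Perturbations of an invariant ensemble}

Let $\gamma_T$ be the centered Gaussian measure on $\W$ with covariance $1+T$. In this section $T$ is the operator defined by an arbitrary traceless symmetric $4$-tensor, subject to $1+T>0$, and $h=\|T\|$.

\begin{proposition}\label{prop: pert}
Let $n\ge3$, and let $F\in L^2(\gamma)$ be nonnegative and $SO(n)$-invariant.

\noindent (a) If $h\le\frac12$, then
\[
\int F\,d\gamma_T\ge\int F\,d\gamma-\frac{Ch^2}{n}\|F\|_{L^2(\gamma)}.
\]

\noindent (b) Fix $p>0$. If $\frac12<h\le(\log n)^p$, $1+T\ge\exp(-(\log n)^p)$, and $n$ is sufficiently large in terms of $p$, then
\[
\int F\,d\gamma_T\ge\Bigl(1-\frac1{\log n}\Bigr)\Bigl(\int F\,d\gamma-n^{-9/10}\|F\|_{L^2(\gamma)}\Bigr).
\]
\end{proposition}

\begin{proof}
We begin with three observations. First, let $u\in L^2(\gamma)$ be a probability density, let $u^R$ be its rotate, and set $\bar u=\E_Ru^R$. Since $F$ is invariant, $\int Fu\,d\gamma=\int F\bar u\,d\gamma$. Therefore
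\begin{equation}
\begin{gathered}
\int Fu\,d\gamma\ge\int F\,d\gamma-\|F\|_{L^2(\gamma)}\|\bar u-1\|_{L^2(\gamma)},\\
\|\bar u-1\|^2_{L^2(\gamma)}=\E_R\int uu^R\,d\gamma-1.
\end{gathered}
\label{eq: second}
\end{equation}

Second, let $U,U'$ be symmetric operators with spectrum in $(-1,1)$. Denote by $u_{\xi,U}$ the density, relative to $\gamma$, of the Gaussian measure with mean $\xi$ and covariance $1+U$. Completing the square, we find $\int u_{\xi,U}u_{\xi',U'}\,d\gamma=e^\Lambda$, where
\begin{equation}
\begin{split}
\Lambda={}&-\tfrac12\log\det(1-UU')+\lan\xi,(1-U'U)^{-1}\xi'\ran\\
&+\tfrac12\lan\xi,(1-U'U)^{-1}U'\xi\ran+\tfrac12\lan\xi',(1-UU')^{-1}U\xi'\ran.
\end{split}
\label{eq: overlap}
\end{equation}
If $\|UU'\|\le\frac12$, then the first term equals $\frac12\tr UU'+O(\|UU'\|^2)$.

Third, set
\[
\kappa(R):=\|TT^R\|+|\tr TT^R|\le2h^2.
\]
By \eqref{tag: S} we have $\E_R\tr TT^R=0$ and $\E_R\|TT^R\|^2=h^4/N$. The traceless symmetric $4$-tensors form an absolutely irreducible representation of $SO(n)$, namely the spherical harmonics of degree $4$. Its dimension is at least $N$, so Schur's orthogonality relations give $\E_R(\tr TT^R)^2\le h^4/N$. Hence
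\begin{equation}
\E_R\,\kappa^2\le4h^4/N.
\label{eq: kappa}
\end{equation}

\smallskip
\noindent (a) Take $u=u_{0,T}$. Since $\kappa\le\frac12$, the equality \eqref{eq: overlap} gives
\[
\int uu^R\,d\gamma\le1+\tfrac12\tr TT^R+C\kappa^2.
\]
The claim follows from \eqref{eq: second} and \eqref{eq: kappa}.

\smallskip
\noindent (b) The density of $\gamma_T$ need not be square integrable, so we truncate it. We write $\ell$ for any positive quantity bounded by a power of $\log n$ with exponent depending only on $p$.

Let $\Pi$ be the spectral projection of $T$ corresponding to the eigenvalues $>\frac12$. Set $P=\Pi T$ and $U=(1-\Pi)T$. Then
\[
\operatorname{rank}\Pi\le4h^2,\qquad0\le\tr P=-\tr U\le2h^2.
\]
The density of $\gamma_T$ is the average of $u_{\xi,U}$ over a centered Gaussian vector $\xi$ with covariance $P$. By Markov's inequality, the event $|\xi|^2\le2h^2\log n$ has probability at least $1-1/\log n$. Let $u$ be the conditional average of $u_{\xi,U}$ on this event. Then $\gamma_T\ge(1-1/\log n)\,u\gamma$. By \eqref{eq: second}, it suffices to show that
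\begin{equation}
\E_R\,e^\Lambda\le1+\ell n^{-2},
\label{eq: need}
\end{equation}
where $\Lambda$ is given by \eqref{eq: overlap} with $U'=U^R$ and $\xi'=R\cdot\eta$, and where $\xi,\eta$ are any two vectors in the range of $\Pi$ with $|\xi|^2,|\eta|^2\le2h^2\log n$.

We can write $\xi=T\alpha$ and $\xi'=T^R\alpha'$ with $|\alpha|,|\alpha'|\le\ell$. Moreover, $UU'=(1-\Pi)TT^R(1-\Pi^R)$. Using the bound on the rank of $\Pi$ to handle the trace, we deduce that
\begin{equation}
\|UU'\|+|\tr UU'|+|\lan\xi,\xi'\ran|+|U'\xi|+|U\xi'|\le\ell\kappa.
\label{eq: small}
\end{equation}
The leading part of $\Lambda$ is
\[
\Lambda_1:=\tfrac12\tr UU'+\lan\xi,\xi'\ran+\tfrac12\lan\xi,U'\xi\ran+\tfrac12\lan\xi',U\xi'\ran.
\]
It satisfies $|\Lambda_1|\le\ell\kappa$, and \eqref{tag: S} gives
\[
\E_R\,\Lambda_1=\frac{\tr U\,(\tr U+|\xi|^2+|\eta|^2)}{2N}\le\ell n^{-2}.
\]

Suppose that $\kappa\le n^{-1/4}$. We have the identities
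\begin{align*}
\lan\xi,(1-U'U)^{-1}\xi'\ran&=\lan\xi,\xi'\ran+\lan U'\xi,(1-UU')^{-1}U\xi'\ran,\\
\lan\xi,(1-U'U)^{-1}U'\xi\ran&=\lan\xi,U'\xi\ran+\lan U'\xi,(1-UU')^{-1}UU'\xi\ran,
\end{align*}
and a similar one for the last term of \eqref{eq: overlap}. Together with \eqref{eq: small} they show that $|\Lambda-\Lambda_1|\le\ell\kappa^2$. Hence $e^\Lambda\le1+\Lambda_1+\ell\kappa^2$.

For the other rotations a crude bound is enough. Since $U\xi=0$, we have
\[
\|u_{\xi,U}\|^2_{L^2(\gamma)}=\det(1-U^2)^{-1/2}e^{|\xi|^2}\le e^\ell.
\]
Indeed, the eigenvalues of $U$ in $[-\frac12,\frac12]$ contribute a factor at most $e^{h^2}$. There are at most $4h^2$ others, and each contributes at most $\exp((\log n)^p)$. The same bound holds for $\eta$, so $e^\Lambda\le e^\ell$ by the Cauchy--Schwarz inequality.

The function $\kappa$ is $8h^2$-Lipschitz on $SO(n)$ for the Hilbert--Schmidt distance. A $1$-Lipschitz function on $SO(n)$ exceeds its mean by $s$ with probability at most $e^{-cns^2}$, \cite[Thm. 5.17]{Me}. In view of \eqref{eq: kappa}, the event $\kappa>n^{-1/4}$ has probability at most $\exp(-\sqrt n/\ell)$. We conclude that
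\[
\E_R\,e^\Lambda\le1+\E_R\,\Lambda_1+\ell\,\E_R\,\kappa^2+\exp\bigl(\ell-\sqrt n/\ell\bigr)\le1+\ell n^{-2}.
\]
This is \eqref{eq: need}.
\end{proof}

\section{High dimensions}

\begin{theorem}\label{th: high}
For every $\ve\in(0,1)$ there exists $n(\ve)$ such that, for every $n\ge n(\ve)$ and every origin-symmetric convex body $K\subset\bR^n$,
\[
z(K)\ge\Bigl(\frac{L_K}{L_B}\Bigr)^{(1-\ve)n}z(B).
\]
Moreover, in these dimensions $z(K)>z(B)$ unless $K$ is an ellipsoid.
\end{theorem}

\begin{proof}
We use the notations of Section \ref{s: normal}. We will show that, for large $n$,
\begin{equation}
\Phi(w)\ge e^{-\ve D}\,\Phi(1).
\label{eq: goal}
\end{equation}
By \eqref{eq: ratio} and \eqref{eq: delta} this implies $z(K)/z(B)\ge e^{(1-\ve)D}\ge\delta^{1-\ve}$, and both claims follow.

Lemma \ref{lemma: det} and Stirling's formula give, in every dimension,
\begin{equation}
\Phi(w)\ge cn^{-5/4}\,\Phi(1),\qquad
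\bigl(\E(\det H_1)^2\bigr)^{1/2}\le Cn^{3/4}\,\Phi(1).
\label{eq: crude}
\end{equation}
The first inequality proves \eqref{eq: goal} when $D\ge(\log n)^2$. For the other bodies we need the following estimate. It is the only place where convexity is used.

\begin{lemma}\label{lemma: convex}
If $n$ is sufficiently large and $D\le(\log n)^2$, then
\[
h\le C\sqrt D\,(1+D)^2,\qquad1+T\ge ce^{-8D}.
\]
\end{lemma}

\begin{proof}
We rely on the inequality of Carbery and Wright \cite[Thm. 8]{CW}. It states that if $Z$ is uniformly distributed in a convex body and $q\ne0$ is a polynomial of degree at most $k$, then
\begin{equation}
\PP\Bigl(|q(Z)|\le\eta\,\bigl(\E\,q(Z)^2\bigr)^{1/2}\Bigr)\le Ck\,\eta^{1/k},\qquad\forall\eta>0.
\label{eq: CW}
\end{equation}

Let $\zeta=n\log|X|$. Since $|K|=|B|$, we have $\PP(\zeta\le-y)\le e^{-y}$, so $\E\zeta_-\le1$. Also $\E\zeta\le\frac n4\log\E|X|^4\le D$. Thus $\E\zeta_+\le D+1$. Put $s=2D+2$ and $r=e^{s/n}\in[1,2]$, and let $X_0$ be uniformly distributed in $B$. Markov's inequality gives $\PP(X\in rB)\ge\frac12$. Since $|rB|=e^s|K|$, every Borel set $\Omega$ satisfies
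\begin{equation}
\PP(X\notin\Omega)\ge\tfrac12-e^s\,\PP(rX_0\in\Omega).
\label{eq: transfer}
\end{equation}

\smallskip
\noindent\emph{The lower bound on $1+T$.} Let $A\in\W$ be a unit vector, and set $q(x)=\lan Ax,x\ran$ and $m^2=\E\,q(X_0)^2$. By \eqref{eq: polar},
\[
\lan(1+T)A,A\ran=\frac{\E\,q(X)^2}{b\,m^2}.
\]
Apply \eqref{eq: transfer} to $\Omega=\{|q|\le\eta m\}$ with $\eta=ce^{-2s}$. If $c$ is small, then \eqref{eq: CW} for $X_0$ shows that $\PP(|q(X)|>\eta m)\ge\frac14$. Since $b\le2$, we obtain $1+T\ge\eta^2/8\ge ce^{-8D}$.

\smallskip
\noindent\emph{The upper bound on $h$.} We may assume $h>0$. The quartic form $Y(x)=h^{-1}\lan\tau,x^{\otimes4}\ran$ is harmonic. If $Z$ is a standard Gaussian vector, then $\E\,Y(Z)^2=24$, and Gaussian hypercontractivity gives $(\E|Y(Z)|^p)^{1/p}\le\sqrt{24}\,(p-1)^2$ for $p\ge2$. Separating the radial part of $Z$, we get
\[
\|Y\|_{L^p(\sigma)}\le5p^2n^{-2}.
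\]
Take $p=s+2$ and $\Omega=\{|Y|>80e\,p^2n^{-2}\}$. Then $\PP(rX_0\in\Omega)\le e^{-p}$, so $\PP(X\notin\Omega)\ge\frac13$ by \eqref{eq: transfer}. We now apply \eqref{eq: CW} in the convex body $K$, and we deduce that
\begin{equation}
\bigl(\E\,Y(X)^2\bigr)^{1/2}\le C(1+D)^2n^{-2}.
\label{eq: Y}
\end{equation}

Set $v=\varrho^{(n+4)/2}$. Since $\int Y=0$ and $b\ge1$, we have
\begin{equation}
h=\frac{n(n+2)}{2b}\int(v^2-1)Y\le n^2\,\|v-1\|_{L^2(\sigma)}\,\|(v+1)Y\|_{L^2(\sigma)}.
\label{eq: h}
\end{equation}
Using $v^2\le1+\varrho^{n+8}$, \eqref{eq: polar} and \eqref{eq: Y}, we see that the last factor is at most $C(1+D)^2n^{-2}$. The weighted arithmetic-geometric mean inequality gives
\[
\varrho^n\le\frac8{n+4}\,v+\frac{n-4}{n+4}\,v^2.
\]
Integrating, and recalling that $\int\varrho^n=1$ and $\int v^2=b$, we obtain
\[
\int(v-1)^2\le\frac n4(b-1)=\frac n4\bigl(e^{4D/n}-1\bigr)\le2D.
\]
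Substituting in \eqref{eq: h} completes the proof of the lemma.
\end{proof}

Assume $D\le(\log n)^2$. We apply Proposition \ref{prop: pert} to the invariant function
\[
F(A):=\E\,|\det(tI+\sqrt2A)|,\qquad A\in\W.
\]
By \eqref{eq: H} we have $\int F\,d\gamma_T=\Phi(w)$ and $\int F\,d\gamma=\Phi(1)$. By \eqref{eq: crude} we have $\|F\|_{L^2(\gamma)}\le Cn^{3/4}\Phi(1)$.

If $h\le\frac12$, then $h^2\le CD$. This follows from Lemma \ref{lemma: convex} when $D\le1$, and it is trivial otherwise. Part (a) gives, for large $n$,
\[
\frac{\Phi(w)}{\Phi(1)}\ge1-Cn^{-1/4}h^2\ge\exp\bigl(-2Cn^{-1/4}h^2\bigr)\ge e^{-\ve D}.
\]
If $h>\frac12$, then Lemma \ref{lemma: convex} shows that $D$ is bounded below by an absolute constant $c_0>0$. It also shows that part (b) applies with $p=6$. Thus, for large $n$,
\[
\frac{\Phi(w)}{\Phi(1)}\ge\Bigl(1-\frac1{\log n}\Bigr)\bigl(1-Cn^{-3/20}\bigr)\ge e^{-\ve c_0}\ge e^{-\ve D}.
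\]
None of the lower bounds imposed on $n$ depends on $K$. This proves \eqref{eq: goal}.
\end{proof}

\begin{corollary}
There is an absolute constant $c>0$ such that $z(K)\ge c\,z(B)$ for every origin-symmetric convex body $K$, in every dimension.
\end{corollary}

\begin{proof}
For $n\ge n_0:=n(\frac12)$ use Theorem \ref{th: high}. For $n<n_0$ use \eqref{eq: ratio}, \eqref{eq: delta} and the first inequality in \eqref{eq: crude}.
\end{proof}

\begin{remark}\label{rem: cube}
Consider the cube $Q$ studied in \cite{N1}, scaled so that $\Sigma_Q=I$. The coordinates of $X$ are independent, with fourth moment $\frac95<3$. Hence $\E|PX|^4\le j(j+2)$ for every orthogonal projection $P$ of rank $j$. Writing the determinant in \eqref{eq: four} as a product of successive distances, we get $\E(\det H_Q)^2\le\frac12(n+2)!=\E(\det H_1)^2$.

For the ball with the same covariance, the mean absolute determinant is $(\frac{n+2}{n+4})^{n/2}\Phi(1)\ge\Phi(1)/e$. Thus \eqref{eq: z} and \eqref{eq: crude} give
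\[
\frac{z(Q)}{z(B)}\le Cn^{3/4}\Bigl(\frac{L_Q}{L_B}\Bigr)^n.
\]
Since $L_Q^2=\frac1{12}$ and $L_B^2\to\frac1{2\pi e}$, the exponent in \eqref{tag: B} is asymptotically optimal. We also obtain
\[
\lim_{n\to\infty}\Bigl(\frac{z(Q)}{z(B)}\Bigr)^{1/n}=\sqrt{\frac{\pi e}6}\approx1.193.
\]
\end{remark}

\appendix

\section{Moments of Gaussian determinants}

The facts collected here are variants of known computations. The first underlies the formula for the mean Euler characteristic of an excursion set, \cite{AT}. The last rests on an identity of Fyodorov, \cite{Fy}.

\begin{lemma}\label{lemma: det}
With the notations of Section \ref{s: normal},
\[
\Phi(w)\ge\Bigl(\frac ne\Bigr)^{n/2},\qquad
\E(\det H_1)^2=\frac{(n+2)!}2,\qquad
\Phi(1)\ge c\sqrt n\,\Bigl(\frac ne\Bigr)^{n/2}.
\]
\end{lemma}

\begin{proof}
Let $H$ be a centered Gaussian symmetric matrix with covariance $\E Z^{\otimes4}$ for some random vector $Z$. By Carath\'eodory's theorem we may assume that $Z$ takes finitely many values $x_j$, with probabilities $p_j$. Then $H=\sum_jg_j\sqrt{p_j}\,x_j^{\otimes2}$ with independent standard normal $g_j$.

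For any complex matrix $M$, the function $\det(M+H)$ is affine in each $g_j$, so $\E\det(M+H)=\det M$. We apply this to $H_w$, and we write $s^2=\frac{n+2}n$ for the variance of $t$. For real $y$, a complex shift of $t$ gives
\[
\E\bigl(e^{iyt/s}\det H_w\bigr)=e^{-y^2/2}\,\E\det(iysI+H_w)=e^{-y^2/2}(iys)^n.
\]
The choice $y=\sqrt n$ proves the first inequality.

The Cauchy--Binet formula expresses $\det H$ as a combination of the orthonormal monomials $g_{j_1}\cdots g_{j_n}$, $j_1<\dots<j_n$. Hence, for independent copies $Z_i$ of $Z$,
\begin{equation}
\E(\det H)^2=\frac1{n!}\,\E\det(Z_1,\dots,Z_n)^4.
\label{eq: four}
\end{equation}
Both sides depend only on the fourth moments of $Z$, so \eqref{eq: four} holds without the finiteness assumption. For $H_1$ we can take $Z$ standard Gaussian. The right-hand side is then $\frac1{n!}\prod_{j=1}^nj(j+2)=\frac12(n+2)!$.

Finally, $H_1$ has the law of $M_n-gI$. Here $M_n$ is a GOE matrix with density proportional to $e^{-\tr M^2/4}$, and $g$ is an independent standard normal variable. Let $\rho_{n+1}$ be the one-point function of $M_{n+1}$, normalized to have total mass $n+1$. Fyodorov's identity reads
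\[
\E|\det(M_n-xI)|=2^{\frac n2+1}\,\Gamma\Bigl(\frac{n+1}2\Bigr)e^{x^2/4}\rho_{n+1}(x).
\]
The local semicircle law \cite{BK} gives $\int_{-1}^1\rho_{n+1}(x)\,dx\sim\frac2\pi\sqrt n$. Integrating the identity over $[-1,1]$ against the law of $g$, and using Stirling's formula, we obtain the last inequality.
\end{proof}

\section{An integral in dimension three}\label{s: B}

We prove \eqref{eq: Psibound}. For $n=3$ the eigenvalues of $G$ are $\sqrt{2/3}\,|G|\cos(\phi+\frac{2\pi k}3)$, $k=0,1,2$, and their Vandermonde determinant is proportional to $|G|^3\sin3\phi$. Hence $\tr G^3=|G|^3u/\sqrt6$, where $u=\cos3\phi$ is uniform on $[-1,1]$ and independent of $|G|$.

Write $t=\sqrt{5/3}\,ry$ and $|G|=r\sqrt{1-y^2}$. Then $r,y,u$ are independent, and $y\in[-1,1]$ has density proportional to $(1-y^2)^{3/2}$. Set
\[
p=\sqrt5\,y(8y^2-3),\qquad q=2(1-y^2)^{3/2}.
\]
The random variable in \eqref{eq: Psi} is $\frac{r^3}{3\sqrt3}|p+\lambda qu|$. Thus $\Psi(\lambda)$ is a constant multiple of the even convex function
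\[
\psi(\lambda)=\int_0^1\frac q2\,\E|p+\lambda qu|\,dy.
\]
For $\lambda>0$, the inner expectation is $\frac{p^2+\lambda^2q^2}{2\lambda q}$ if $|p|\le\lambda q$, and it is $|p|$ otherwise. We have
\[
q^2-p^2=(4-9y^2)(6y^2-1)^2.
\]
Moreover, $pq/2$ has the antiderivative $-\sqrt5\,\bigl(v^{5/2}-\frac87v^{7/2}\bigr)$, where $v=1-y^2$. We deduce that
\begin{gather*}
\psi(1)=\int_0^{2/3}\frac{p^2+q^2}4\,dy+\int_{2/3}^1\frac{pq}2\,dy=\frac{29}{35},\\
\psi'(1)=\int_0^{2/3}\frac{q^2-p^2}4\,dy=\frac{76}{315},\\
\psi(0)=\frac{\sqrt5}7\Bigl(1+4\Bigl(\frac58\Bigr)^{5/2}\Bigr)>0.714>0.86\,\psi(1).
\end{gather*}
An even convex function is bounded below by its value at $0$ and by its tangent line at $1$. Since $\psi'(1)/\psi(1)=\frac{76}{261}$, this proves \eqref{eq: Psibound}.

\end{document}
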